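# Dyadic Classification Trees in High Dimensions: Exact Minimax Risk and Linear-Time Training

Claude

*Autonomous unpublished manuscript*

## Abstract

When the Bayes decision boundary satisfies a box-counting condition, dyadic classification trees (DCTs) are known to approach the Bayes error at the rate $(\log n/n)^{1/d}$. This leaves open how the best attainable error depends on the dimension $d$. We study this question for $d\ge3$, using one rule that has no tuning parameters and is trained in $O(nd)$ operations. For the class introduced by Scott and Nowak, we find the minimax risk with its exact constant as $d\to\infty$. It is a staircase in $n$, and our rule attains it. When the inputs have a bounded density, the same rule does better by a factor of $d$. Its excess risk is then $O(n^{-1/d}/d)$ for all $n\ge2^d$, which is optimal up to an absolute constant, and it reaches any fixed accuracy with a sample of size polynomial in $d$. The gain comes from a method of fitting terminal nodes that tolerates arbitrary label noise.

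## 1 Introduction

Consider a random input $X\in[0,1]^d$ with a label $Y\in\{0,1\}$, and put $\eta(x)=\mathbf P\{Y=1\mid X=x\}$. A classifier $\phi$ has error $L(\phi)=\mathbf P\{\phi(X)\ne Y\}$. A minimizer $\phi^*$ is a Bayes classifier, and its error is written $L^*$. For a class $\mathcal G$ of distributions, the minimax risk is

$$R_n(\mathcal G)=\inf_{\phi_n}\sup_{\mathcal G}\big(\mathbf E\{L(\phi_n)\}-L^*\big),$$

where $\phi_n$ ranges over rules based on $n$ independent copies of $(X,Y)$.

Scott and Nowak [1] introduced a class $\mathcal F=\mathcal F(C_1,C_2)$ in which $C_1$ limits the probability near the decision boundary and $C_2$ limits the size of that boundary. Their main theorem bounds the excess risk of a pruned DCT by $C_3(\log n/n)^{1/(d+1)}$, where $C_3\to2C_1C_2$ as $d\to\infty$. They also gave a lower bound of order $n^{-1/d}$ for fixed $d$. Later they improved the upper bound to $(\log n/n)^{1/d}$ [2, 3], working in [3] with essentially the subclass $\mathcal F_0$ in which $X$ has density at most $C_1$. None of these upper bounds becomes small until $n$ is exponential in $d$.

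We construct a single rule with the following properties for $d\ge3$.

1. On $\mathcal F$, its excess risk is $O(C_1C_2n^{-1/d})$. As $d\to\infty$, both its worst-case risk and $R_n(\mathcal F)$ equal
$$(1+o(1))\,\frac{C_1C_2}{2m},\qquad m=2^{\lfloor(\log_2n)/d\rfloor},$$
provided $m$ exceeds a constant and $(\log_2n)/d$ stays away from the integers.
2. On $\mathcal F_0$, its excess risk is $O(C_1C_2n^{-1/d}/d)$ for every $n\ge2^d$, and there is a matching lower bound. For $n=d^r$ its excess risk is $O(C_1C_2/r)$.
3. It is trained in $O(nd)$ operations, which is the size of the data.

All implied constants are absolute. Throughout, $d\ge3$, $n\ge4$ and $C_1,C_2\ge1$. We write $\lambda$ for Lebesgue measure and $P(A)$ for $\mathbf P\{X\in A\}$.

Section 2 fixes notation for trees. Section 3 describes the fit at a terminal node, and Section 4 the pruning rule. Section 5 gives the upper and lower bounds, and Section 6 treats computation. Sections 7 to 9 discuss earlier work, remaining questions and conclusions. The two longer proofs are in the appendices.

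## 2 Dyadic Classification Trees

We use the sequential dyadic partitions of [1]. The root cell is $[0,1]^d$. A cell at depth $\ell$ is halved along coordinate $\ell+1$ modulo $d$, and the dividing hyperplane belongs to the lower half. Each cell is therefore a product of intervals $(a,b]$, closed on the left when $a=0$.

An integer is *dyadic* if it is a power of two. For dyadic $m$, the cells at depth $d\log_2m$ form the partition $\mathcal P_m$ into cubes of side $1/m$.

A DCT is a finite tree of cells with a class label at each terminal node. In a *decorated* DCT, a term taken from [5], a terminal node may carry a classifier in place of a label.

## 3 Fitting a Terminal Node

We describe the fit on $[0,1]^d$. It is transferred to smaller cubes by rescaling.

Let $r_{ij}(x)$ be $1$ or $-1$ according as the $j$th halving of coordinate $i$ puts $x_i$ in a lower or an upper half. For a finite set $S$ of pairs $(i,j)$, define

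$$\chi_S=\prod_{(i,j)\in S}r_{ij},\qquad \omega(S)=\sum_{(i,j)\in S}j.$$

The Walsh functions $\chi_S$ form an orthonormal basis of $L^2(\lambda)$. Let $\Pi_k$ be the orthogonal projection onto the span of those with $\omega(S)\le k$, and let $D_k$ be their number. Then $D_0=1$, and for $k\ge1$,

$$k+1\le D_k\le\big(e(1+d/k)\big)^k.\tag{1}$$

The upper bound follows from $D_k\le z^{-k}\prod_{j\ge1}(1+z^j)^d\le z^{-k}e^{dz/(1-z)}$ with $z=k/(d+k)$.

Fix $k$ and write $D=D_k$. The vector $\Phi(x)=D^{-1/2}(\chi_S(x))_{\omega(S)\le k}$ has unit length. The *fit of order $k$* starts from $h=0$ and performs $2D^2$ rounds, each consisting of three steps.

1. For $y=0,1$, let $\widehat M_y$ be the average of $(2Y-1)(y-h(X))\Phi(X)\Phi(X)^{\top}$ over a fresh batch of $D^4$ observations.
2. Choose $y\in\{0,1\}$ and a vector $v$ with $|v|\le1$ that maximize $v^\top\widehat M_yv$ to within $D^{-2}$.
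3. Replace $h$ by $h+\langle v,\Phi\rangle^2(y-h)$.

The function $h$ always takes values in $[0,1]$. The output is the classifier $\widehat\phi=I(h>1/2)$, and $2D^6$ observations are used in all.

**Theorem 1.** *For every distribution of $(X,Y)$,*

$$\mathbf E\{L(\widehat\phi)\}-L^*\le4\epsilon+\frac{14}{D},\qquad\text{where }\epsilon=\mathbf E\{(\phi^*-\Pi_k\phi^*)^2(X)\}.$$

*Proof:* For $h$ with values in $[0,1]$, set

$$\mathcal E(h)=\mathbf E\{(2Y-1)(\phi^*-h)(X)\}=\int|2\eta-1|\,|\phi^*-h|\,dP.$$

For a classifier this is the excess risk. Let $M_y$ be the mean of $\widehat M_y$ given the earlier rounds. The step $(y,v)$ lowers $\mathcal E(h)$ by exactly $v^\top M_yv$. Let $g\ge0$ be the maximum of this quantity over $y$ and $|v|\le1$.

Put $p_1=\Pi_k\phi^*$, $p_0=1-p_1$ and $\xi=\phi^*-p_1$. Let $v_y$ be the vector of Walsh coefficients of $p_y$. Then $\langle v_y,\Phi\rangle^2=p_y^2/D$, and Bessel's inequality gives $|v_0|^2+|v_1|^2\le1$. At $P$-almost every point where $\phi^*=1$,

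$$\sum_y(2\eta-1)(y-h)p_y^2=|2\eta-1|\big[(1-h)(1-\xi)^2-h\xi^2\big]\ge\tfrac12|2\eta-1|\,|\phi^*-h|-\xi^2,$$

because $(1-\xi)^2\ge\frac12-\xi^2$. By symmetry the same lower bound holds where $\phi^*=0$. Integration gives

$$g\ge\sum_yv_y^\top M_yv_y\ge\frac{\mathcal E(h)-2\epsilon}{2D}.$$

Let $\Delta=\max_y\|\widehat M_y-M_y\|$, in the Frobenius norm. The two matrices formed from one observation have total squared norm $h^2+(1-h)^2\le1$, so $\mathbf E\Delta\le D^{-2}$. The chosen step gains at least $g-2\Delta-D^{-2}$. If $h_t$ is the function after $t$ rounds, then $a_t=\mathbf E\,\mathcal E(h_t)-2\epsilon$ satisfies

$$a_{t+1}\le\Big(1-\frac1{2D}\Big)a_t+\frac3{D^2},\qquad a_0\le1.$$

After $2D^2$ rounds, $a_t\le e^{-D}+6/D\le7/D$. Finally, $|\phi^*-I(h>1/2)|\le2|\phi^*-h|$. $\square$

The theorem involves the *squared* approximation error of $\phi^*$ and assumes nothing about $\eta$. Both features are needed for the factor $1/d$.

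## 4 SRM for Decorated DCTs

Let $m_0$ be the largest dyadic integer not exceeding $\max\{1,n^{1/d}/2\}$, and put

$$n_0=n/m_0^d,\qquad b=\min\{d,\log_2n\}.$$

Then

$$n_0\ge2^b\ge4,\qquad 1/m_0\le4n^{-1/d}.\tag{2}$$

From now on, $k$ is the largest integer with $D_k^{10}\le n_0$, and $D=D_k$.

Divide the data into a fitting set of size $\lfloor n/2\rfloor$ and a pruning set of size $\lceil n/2\rceil$. In each cube $Q\in\mathcal P_{m_0}$, compute the fit $\widehat\phi_Q$ of order $k$ from the first $2D^6$ fitting points that fall in $Q$. If there are not that many, set $\widehat\phi_Q=0$.

The initial tree consists of all cells of volume at least $4/n$. In a pruned tree $T$, each node has one of four marks: *split*, $0$, $1$, or *fitted*. The last mark is available only at cubes $Q\in\mathcal P_{m_0}$, and means that $\widehat\phi_Q$ is used there.

Set $\alpha_A=(n\lambda(A))^{-1/2}\le1/2$. The cost $\widetilde L_A$ of a terminal node $A$ is defined as follows.

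- If $A$ has a constant label, take the fraction of the pruning points that lie in $A$ and are misclassified, and multiply by $1+\alpha_A$.
- If $A$ is fitted, take the same fraction among the first $n_1=\lceil n/(2D^3)\rceil$ pruning points, and multiply by $1+1/(2D)$. The subsample serves only to save time.

Our rule $\phi_n^*$ performs structural risk minimization (SRM) by minimizing

$$\widetilde L(T)=\sum_{A\text{ terminal}}\widetilde L_A+16\sum_{A\in T}\sqrt{\lambda(A)/n},\tag{3}$$

where the second sum is over all nodes.

**Theorem 2.** *Let $T$ be a pruned tree with nonrandom marks, and let $F_T$ be the union of its fitted nodes. For every distribution,*

$$\mathbf E\{L(\phi_n^*)\}\le\mathbf E\{L(T)\}+\sum_{A\in T}\alpha_A\big(P(A)+16\lambda(A)\big)+\frac{P(F_T)}{2D}.$$

*Proof:* Condition on the fitting set. For a function $\psi(x,y)$, let $P\psi$ be its mean and $P_s\psi$ its average over the first $s$ pruning points. Suppose $\psi$ takes values in $\{0,1\}$ and $0<\alpha\le1/2$. Since $e^{-\alpha-\alpha^2}\le1-\alpha$, we have $Pe^{-\alpha(1+\alpha)\psi}\le e^{-\alpha P\psi}$, and therefore

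$$\mathbf E\exp\big(s\alpha[P\psi-(1+\alpha)P_s\psi]\big)\le1.$$

Let $N_\ell(T')$ count the nodes of a pruned tree $T'$ at depths up to $\ell$. The numbers $4^{-N_\ell}$ sum to at most one over the distinct truncations at depth $\ell$, because they are the probabilities of these truncations when marks are drawn uniformly at random. If $\psi_{T'}$ is determined by the truncation, Jensen's inequality now gives

$$\mathbf E\max_{T'}\Big\{P\psi_{T'}-(1+\alpha)P_s\psi_{T'}-\frac{N_\ell(T')\log4}{s\alpha}\Big\}\le0.\tag{4}$$

For each depth $\ell$, apply (4) to the indicator of an error in a constant terminal node of that depth, with $s=\lceil n/2\rceil$ and $\alpha=\sqrt{2^\ell/n}$. Summed over $\ell$, the last terms charge each node $A$ at most

$$\frac{2\log4}{1-2^{-1/2}}\sqrt{\lambda(A)/n}\le10\sqrt{\lambda(A)/n}.$$

Apply (4) once more to the indicator of an error in a fitted node, with $\ell=d\log_2m_0$, $s=n_1$ and $\alpha=1/(2D)$. A node counted here has $\sqrt{\lambda(A)/n}\ge\sqrt{n_0}/n\ge D^4/n$. Its charge is at most $(4\log4)D^4/n\le6\sqrt{\lambda(A)/n}$.

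Adding these inequalities gives $\mathbf E\max_{T'}\{L(T')-\widetilde L(T')\}\le0$. Hence $\mathbf E L(\phi_n^*)\le\mathbf E\widetilde L(\phi_n^*)\le\mathbf E\widetilde L(T)$. The result follows, since $\sqrt{\lambda(A)/n}=\alpha_A\lambda(A)$. $\square$

## 5 Rate of Convergence to Bayes Error

The Bayes decision boundary $\mathcal B$ is the boundary of $\{\phi^*=1\}$ relative to $[0,1]^d$. This is the definition in [3]. It supplies the property used in the proof in [1], that $\phi^*$ is constant on each cell missing $\mathcal B$. (The measure-theoretic wording of [1, Definition 3] would give an empty boundary to every noiseless distribution with finite support, and so would allow no uniform rate.)

**Definition 1.** *The class $\mathcal F=\mathcal F(C_1,C_2)$ consists of the distributions having a Bayes classifier such that, for every dyadic $m$:*

**A1:** *each cube of $\mathcal P_m$ that meets $\mathcal B$ has probability at most $C_1m^{-d}$;*

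**A2:** *at most $C_2m^{d-1}$ cubes of $\mathcal P_m$ meet $\mathcal B$.*

*The subclass $\mathcal F_0=\mathcal F_0(C_1,C_2)$ also requires $P(A)\le C_1\lambda(A)$ for all measurable $A$.*

### 5.1 Upper Bounds

The next theorem is proved in Appendix A.

**Theorem 3.** *(a) For every distribution in $\mathcal F$ and every dyadic $m$ with $m^d\le n/4$,*

$$\mathbf E\{L(\phi_n^*)\}-L^*\le\frac{C_1C_2}{m}\Big(\frac12+312\sqrt{\frac{m^d}{n}}\Big).$$

*In particular, the excess risk is at most $500\,C_1C_2n^{-1/d}$.*

*(b) There is an absolute constant $K$ such that for every distribution in $\mathcal F_0$,*

$$\mathbf E\{L(\phi_n^*)\}-L^*\le KC_1C_2\,n^{-1/d}\,\frac{\log(ed/b)}{b},\qquad b=\min\{d,\log_2n\}.$$

For $n\ge2^d$, the bound in (b) is $KC_1C_2n^{-1/d}/d$. For $n=d^r$ it is at most $2KC_1C_2/r$. Thus $d^{O(C_1C_2/\varepsilon)}$ observations suffice for excess risk $\varepsilon\in(0,1)$.

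Part (b) cannot be obtained by analyzing the trees of [1] more carefully. Let $X$ be uniform and $Y=I(X_d\le1/3)$, and take any undecorated DCT with at most $n$ terminal nodes. A terminal cell meeting the boundary in a cross-section of area $a$ has height at least $a^{1/(d-1)}$, and at least a third of it is misclassified. The areas sum to one, so by convexity the error is at least $\frac13n^{-1/(d-1)}$. This is at least $\frac16n^{-1/d}$ whenever $n\le2^{d(d-1)}$.

### 5.2 Minimax Lower Bounds

**Theorem 4.** *If $C_2\ge2$ and $\nu=C_1n$, then*

$$R_n(\mathcal F_0)\ge\frac1{128}\min\Big\{1,\ \frac{C_1C_2\,\nu^{-1/d}}{\min\{d,\log_2\nu\}}\Big\}.$$

*Proof:* Let $r=\min\{d,\lceil\log_2\nu\rceil\}$, and let $m$ be the least dyadic integer with $m^r\ge\nu$. Then $m\le2\nu^{1/d}$. Let $w$ be the largest integer power of two not exceeding $\min\{1/C_1,(C_2-1)/(rm)\}$. Give $X$ density $C_1$ on the slab $W=\{x_1\le w\}$, and a constant density, necessarily at most one, elsewhere.

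Cut $W$ by the hyperplanes $x_i=a/m$ with $i\le r$ and $a=1,\dots,m-1$. Each piece has probability at most $C_1m^{-r}\le1/n$. Label the pieces by independent fair coins, and label the rest of the cube $0$.

We check A2 for $\mathcal P_{m'}$. If $m'\le1/w$, the slab lies in one layer of cubes. If $m'>1/w$, its top face meets $m'^{\,d-1}$ cubes, and the cuts in each of the $r$ directions meet at most $mw\,m'^{\,d-1}$. Since $1+rmw\le C_2$, every labeling gives a member of $\mathcal F_0$, with $L^*=0$.

A given piece contains no training point with probability at least $(1-1/n)^n\ge1/4$. Its label is then independent of the data. The average error of any rule is therefore at least $C_1w/8$, which gives the stated bound. $\square$

**Corollary 1.** *If $C_2\ge2$ and $C_1\le2^d\le n$, then $R_n(\mathcal F_0)$ and the worst-case excess risk of $\phi_n^*$ over $\mathcal F_0$ are both within absolute constant factors of*

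$$\min\{1,\ C_1C_2\,n^{-1/d}/d\}.$$

On the larger class there is no factor $1/d$, and even the constant $1/2$ in Theorem 3(a) is exact. The proof is in Appendix B.

**Theorem 5.** *Fix $C_1,C_2$ and $\delta\in(0,1/2)$. There are numbers $\varepsilon_d\to0$ such that for every dyadic $m\ge\max\{16/\delta,C_1C_2\}$ and every $n\le2^{(1-\delta)d}m^d$,*

$$R_n(\mathcal F)\ge(1-\varepsilon_d)\,\frac{C_1C_2}{2m}.$$

**Corollary 2.** *As $d\to\infty$, uniformly over $m$ as in Theorem 5 and over $2^{\delta d}\le n/m^d\le2^{(1-\delta)d}$,*

$$R_n(\mathcal F)=(1+o(1))\,\frac{C_1C_2}{2m},$$

*and $\phi_n^*$ attains this risk. Moreover,*

$$\lim_{d\to\infty}\limsup_{n\to\infty}n^{1/d}R_n(\mathcal F)=C_1C_2,\qquad\lim_{d\to\infty}\liminf_{n\to\infty}n^{1/d}R_n(\mathcal F)=\frac{C_1C_2}{2}.$$

*Proof:* The first claim combines Theorems 3(a) and 5. For an arbitrary large $n$, apply Theorem 3(a) with the largest $m$ satisfying $n^{1/d}\ge2^\delta m$, and Theorem 5 with the least $m$ satisfying $n^{1/d}\le2^{1-\delta}m$. Up to factors $1+o(1)$, this places $n^{1/d}R_n(\mathcal F)/(C_1C_2)$ between $2^{-1-\delta}$ and $2^\delta$. At the two ends of each range in the first claim, the same ratio approaches $2^{\delta-1}$ and $2^{-\delta}$. Now let $\delta\to0$. $\square$

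In high dimensions, then, the sample can grow by a factor $2^{(1-2\delta)d}$ with essentially no change in the minimax risk over $\mathcal F$.

## 6 An Efficient Training Algorithm

We count comparisons and arithmetic operations, including integer parts and square roots.

**Theorem 6.** *The rule $\phi_n^*$ can be computed in $O(nd)$ operations, with an absolute implied constant.*

*Proof:* The initial tree has at most $n/2$ nodes. A point is located at the deepest level, and in $\mathcal P_{m_0}$, with $O(d)$ operations. One upward pass then gives the label counts at all nodes.

Within a fit, evaluating $\Phi$ costs $O(D)$, since each nonconstant Walsh function is an earlier one times some $r_{ij}$. Evaluating $h$ costs $O(D^3)$, so step 1 costs $O(D^7)$ per round.

For step 2, run the power method on $\widehat M_y+2I$, whose spectrum lies in $[1,3]$, from each coordinate vector. One start has squared overlap at least $1/D$ with a top eigenvector, so $O(D^3)$ iterations reach accuracy $D^{-2}$. Keep the best outcome, or $v=0$ if that is better. This costs $O(D^6)$.

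All the fits together therefore cost $O(m_0^dD^9)=O(n)$. Evaluating them at $n_1$ pruning points costs $O(n_1D^3)=O(n)$. Since (3) is additive over nodes, a second upward pass minimizes it. $\square$

When $n=2^{o(d)}$, Theorems 3(b) and 4 differ by a factor of order $\log(ed/b)$ for fixed $C_1,C_2$. We do not close this gap for unrestricted rules. The parity argument of [14] shows that the factor is unavoidable for rules that, like our fit, see the distribution only through approximate averages.

**Proposition 1.** *Let $n\le2^{d/150}$. Suppose a deterministic rule adaptively requests the means of at most $n$ functions $q(X,Y)\in[-1,1]$, each answered to within $1/n$. For some distribution in $\mathcal F_0(1,2)$ and some valid answers, its excess risk is at least $\frac1{56}\min\{1,\log(ed/b)/b\}$.*

*Proof:* Put $u=\log(ed/b)\ge6$ and $r=\lceil6b/u\rceil\le2b$. Then

$$\binom{d-1}{r}\ge\Big(\frac d{4b}\Big)^r\ge e^{ru/2}\ge e^{3b}>n^3+4.$$

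Let $X$ be uniform, let $w\in(1/(2r),1/r]$ be an integer power of two, and let $W=\{x_1\le w\}$. For each $r$-subset $S$ of $\{2,\dots,d\}$, set $2Y-1=\prod_{i\in S}r_{i1}(X)$ on $W$, and $Y=0$ elsewhere. Counting as in Theorem 4 gives A2 with constant $1+rw\le2$.

Answer every request as though the labels on $W$ were fair coins. The parities are orthogonal on $W$, so by Bessel's inequality each answer is invalid for at most $n^2$ sets $S$. For the same reason, the output has error below $w/4$ for at most four sets. Some $S$ remains, and for it the error is at least $w/4\ge1/(8r)$. $\square$

## 7 Relations to Previous Work

The closest results are those of Scott and Nowak [1–3]. The class, the comparison tree in Appendix A, and the idea of a penalty that shrinks with the size of a cell are theirs. Oracle inequalities for other tree classifiers appear in [4–7]. Nonconstant terminal nodes were proposed in [1] and analyzed in [2, 5] as a way to exploit additional smoothness of the boundary. Here they improve the dependence on $d$ with no additional smoothness.

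For fixed $d\ge3$ and a bounded density, the order $n^{-1/d}$ without a logarithm can also be obtained by chaining with bracketing entropy (see [8]), so we do not claim that order as new. Our contributions are the exact risk on $\mathcal F$, the sharp dependence on $d$ for $\mathcal F_0$, and a linear-time rule attaining both.

Several ingredients come from computational learning theory. Learning through a Walsh tail bound goes back to Linial, Mansour and Nisan [9], and Lemma 2 below is a weighted form of the standard bound by total influence. Klivans, O'Donnell and Servedio [10] used surface area to learn sets under Gaussian inputs in time polynomial in the dimension. Harms and Yoshida [11] used counts of boundary cells for learning under product distributions.

The usual way to handle label noise in that literature is $L^1$ regression. The general $L^1$ approximation bound known to us [12] loses a logarithm, which would cost a factor $\log d$ in Corollary 1. Theorem 1 avoids this by using a squared polynomial to certify that a classifier is suboptimal. Diakonikolas, Kontonis, Tzamos and Zarifis [13] used such certificates for halfspaces. The random-label argument in Theorems 4 and 5 is classical [15].

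## 8 Future Work

The exact constant for $\mathcal F_0$ is not determined here. Our value of $K$ is large, and we have not tested the rule on data. Corollary 2 does not describe the transitions between steps of the staircase, and its lower bound uses the half-open cells of [1]. The geometric series in (5) below requires $d\ge3$, so the plane needs a different argument.

## 9 Conclusions

The two standard versions of the box-counting class share the exponent $1/d$, but their minimax risks differ by a factor of order $d$. If probability is controlled only in boundary cubes, the risk in high dimensions is half the mass those cubes may hold, at the finest resolution the sample can fill. With a bounded density, all but a fraction of order $1/d$ of that error can be avoided. One decorated tree, trained in linear time, achieves both.

## A Proof of Theorem 3

For dyadic $m$ with $m^d\le n/4$, let $T_m$ be the tree obtained by splitting every cell that meets $\mathcal B$ until $\mathcal P_m$ is reached. Label each terminal node missing $\mathcal B$ with the constant value of $\phi^*$ there. The remaining terminal nodes are the cubes of $\mathcal P_m$ that meet $\mathcal B$, which we call boundary cubes.

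A node at depth $\ell\ge1$ lies in a boundary cube of side $2^{-j}$, where $j=\lfloor(\ell-1)/d\rfloor\ge\ell/d-1$. By A1 and A2, the nodes at depth $\ell$ have total volume at most $2C_22^{-\ell/d}$ and total probability at most $2C_1C_22^{-\ell/d}$. The same holds for $\ell=0$. Since $\frac12-\frac1d\ge\frac16$,

$$\sum_{A\in T_m}\alpha_A\big(P(A)+16\lambda(A)\big)\le\frac{34C_1C_2}{\sqrt n}\sum_{\ell=0}^{d\log_2m}2^{\ell(1/2-1/d)}\le312\,\frac{C_1C_2}{m}\sqrt{\frac{m^d}{n}}.\tag{5}$$

On a boundary cube $Q$, the excess errors of the two constant labels add up to $\int_Q|2\eta-1|\,dP\le P(Q)$. Choosing the better label gives $L(T_m)-L^*\le C_1C_2/(2m)$. Theorem 2 and (5) now prove the first bound in (a). The largest permitted $m$ exceeds $\frac12(n/4)^{1/d}$, which gives the second.

Part (b) needs two lemmas. For a function $f$ of bounded variation and an open set $U$, write

$$\operatorname{Per}(f;U)=\sum_{i=1}^d|\partial_if|(U),$$

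where $|\partial_if|$ is the total variation measure of the distributional derivative. Counting faces of boundary cubes would give a perimeter bound of order $dC_2$. The first lemma removes the factor $d$.

**Lemma 1.** *Under A2, $\phi^*$ has bounded variation and $\operatorname{Per}(\phi^*;(0,1)^d)\le4C_2$.*

*Proof:* Let $U_m$ be the union of the boundary cubes of $\mathcal P_m$. The measures $mI_{U_m}\lambda$ have mass at most $C_2$, so along a subsequence they converge weakly to a measure $\mu$ of mass at most $C_2$.

Fix $v\in\{0,1\}^d$. The upper corner of a cube $Q$ belongs to $Q$ and to the closure of $Q+v/m$, so the union of these two cubes is connected. If both miss $\mathcal B$, then $\phi^*$ takes the same value on them. Consequently, whenever $x$ and $x+v/m$ lie in $(0,1)^d$,

$$|\phi^*(x+v/m)-\phi^*(x)|\le I_{U_m}(x)+I_{U_m}(x+v/m).$$

Integrate the difference against $m\psi$, where $\psi$ is smooth with compact support in $(0,1)^d$, and pass to the limit. This gives

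$$\Big|\int\phi^*\,v\cdot\nabla\psi\,d\lambda\Big|\le2\int|\psi|\,d\mu.$$

By the Riesz representation theorem, $\partial_i\phi^*=a_i\mu$ on $(0,1)^d$, where $|\sum_iv_ia_i|\le2$ holds $\mu$-almost everywhere for all of the finitely many $v$. At each point, let $v$ select first the positive $a_i$ and then the negative ones. We obtain $\sum_i|a_i|\le4$. $\square$

**Lemma 2.** *If $f:[0,1]^d\to\{0,1\}$ has bounded variation, then*

$$\int(f-\Pi_kf)^2\,d\lambda\le\frac{\operatorname{Per}(f;(0,1)^d)}{k+1}.$$

*Proof:* Put $V_i=|\partial_if|((0,1)^d)$. We use the standard translation inequality for functions of bounded variation [16, Ch. 3]:

$$\int_{\{x_i<1-t\}}|f(x+te_i)-f(x)|\,dx\le tV_i,\qquad0<t<1.$$

Flipping the $j$th binary digit of $x_i$ exchanges pairs of points that differ by $2^{-j}e_i$. It therefore changes $f$ on a set of volume at most $2^{1-j}V_i$. By Parseval's identity this volume equals $4\sum_{S\ni(i,j)}\widehat f(S)^2$, where $\widehat f(S)$ are the Walsh coefficients. Thus

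$$\sum_S\omega(S)\widehat f(S)^2\le\sum_iV_i\sum_{j\ge1}j2^{-j-1}=\sum_iV_i.$$

Every term omitted by $\Pi_k$ has $\omega(S)\ge k+1$. $\square$

Now let the distribution belong to $\mathcal F_0$, and take $T=T_{m_0}$ with every boundary cube marked as fitted. Fix such a cube $Q$ with $p=P(Q)>0$, and let $Q^\circ$ be its interior.

The identity

$$p\,\mathbf P\{\mathrm{Bin}(s,p)=j\}=\frac{j+1}{s+1}\,\mathbf P\{\mathrm{Bin}(s+1,p)=j+1\},$$

with $s=\lfloor n/2\rfloor$, shows that a shortage of fitting points contributes at most

$$p\,\mathbf P\{\mathrm{Bin}(s,p)<2D^6\}\le\frac{4D^6}{n}\le\frac{4m_0^{-d}}{D}$$

to the expected excess error.

Given the indices of the fitting points that fall in $Q$, those points are independent draws from the conditional distribution on $Q$. If there are enough of them, Theorem 1 applies. After rescaling, the conditional density is at most $C_1m_0^{-d}/p$, and the perimeter is $m_0^{d-1}\operatorname{Per}(\phi^*;Q^\circ)$. By Lemma 2, the expected excess error contributed by $Q$ is in total at most

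$$\frac{4C_1\operatorname{Per}(\phi^*;Q^\circ)}{m_0(k+1)}+\frac{18C_1m_0^{-d}}{D}.$$

Sum over the boundary cubes, using A2, Lemma 1 and $D\ge k+1$. The result is

$$\mathbf E\{L(T)\}-L^*\le\frac{34C_1C_2}{m_0(k+1)}.$$

We also have $P(F_T)\le C_1C_2/m_0$ and $\sqrt{n_0}\ge D\ge k+1$. Theorem 2 and (5) therefore give

$$\mathbf E\{L(\phi_n^*)\}-L^*\le\frac{347\,C_1C_2}{m_0(k+1)}.\tag{6}$$

It remains to bound $k$ from below. Put $u=\log(ed/b)\ge1$ and write $k+1=\theta b/u$. If $\theta\le1/200$, then $k+1\le d$, and (1) gives

$$\log D_{k+1}\le(k+1)\log\frac{2ed}{k+1}=\frac{\theta b}{u}\Big(u+\log\frac{2u}{\theta}\Big)\le\theta b\Big(2+\log\frac2\theta\Big)\le\frac b{25}.$$

This implies $D_{k+1}^{10}\le2^b\le n_0$, contrary to the choice of $k$. Hence $k+1>b/(200u)$, and (b) follows from (2) and (6). $\square$

## B Proof of Theorem 5

We fill nearly $C_2m^{d-1}$ cubes of $\mathcal P_m$ with as much probability as A1 allows, and divide it among many independently labeled subcubes. The difficulty is to separate these subcubes by a boundary that misses all of them and satisfies A2 at every finer scale. Below, $o(1)$ refers to $d\to\infty$ and is uniform in $m$ and $n$.

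**The loaded cubes.** Let $B\in(4/\delta,8/\delta]$ be dyadic, so that $m\ge2B$. Call the cubes of $\mathcal P_m$ *parents* and those of $\mathcal P_{2m}$ *children*. Tile the unit cube by *bricks* that are one parent thick in direction 1 and $B$ parents long in every other direction.

Let $E$ be the union of $\lfloor C_2(m/B)^{d-1}\rfloor$ bricks, laid by completing one layer at a time in order of increasing $x_1$. Then $E$ occupies at most $\lceil C_2\rceil\le m$ layers, and

$$(1-2^{1-d})\,C_2/m\le\lambda(E)\le C_2/m.\tag{7}$$

Index the children within a brick by $z\in\{1,2\}\times\{1,\dots,2B\}^{d-1}$. A child in $E$ is *loaded* if

$$z_1=1,\qquad2\le z_i\le2B-1\ \ (i\ge2),\qquad\sum_{i\ge2}z_i=\sigma:=\big\lfloor(d-1)(B+\tfrac12)\big\rfloor.$$

A parent is *rich* if it contains at least $2^{(1-\delta/2)d}$ loaded children.

Choose a parent uniformly from a brick in $E$. In each coordinate $i\ge2$, the constraint $2\le z_i\le2B-1$ leaves two values with probability $1-2/B$, and one value otherwise. Let $c_i$ be the average of the available values, and let $F$ count the coordinates with two. The $c_i$ are independent, identically distributed and symmetric about $B+\frac12$. The number of loaded children in the parent is

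$$\binom{F}{F/2+\sigma-\sum_ic_i}.$$

By the law of large numbers, this is $2^{(1-2/B+o(1))d}$ with probability $1-o(1)$. Since $2/B<\delta/2$, it follows from (7) that the rich parents have total volume

$$V=(1-o(1))\,C_2/m.\tag{8}$$

**The distributions.** Give each rich parent probability $C_1m^{-d}$, spread uniformly over its loaded children. This is possible because $C_1V\le C_1C_2/m\le1$. Spread the remaining probability uniformly outside the rich parents. Every parent then has probability at most $C_1m^{-d}$, and the density is at most one outside the loaded children.

For a loaded child $Q$, use coordinates $t$ in which its closure is $[0,1]^d$, and define

$$Q^+=\Big\{t:\ -\tfrac1d<t_1<1+\tfrac1d,\quad t_i>0\ \text{ and }\ t_j<1+\tfrac{t_i}{d}\ \text{ for all }i,j\ge2\Big\}.$$

This is an open convex set containing $Q$. Taking $i=j$ shows that $t_j<1+2/d$ on it, so $\lambda(Q^+)\le e^2\lambda(Q)$.

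On the closure of $Q^+$, if $t_i=0$ for some $i\ge2$, then $t_j\le1$ for all $j\ge2$. So any child meeting this closure is a shift of $Q$ by a vector $s\in\{-1,0,1\}^d$ in which $s_2,\dots,s_d$ are all nonnegative or all nonpositive. Such a child has three properties.

(i) It lies in $E$, since it is in the brick of $Q$ or the brick directly below.

(ii) It is not loaded unless $s=0$, since otherwise either $z_1$ or $\sum_{i\ge2}z_i$ changes.

(iii) Either none of its indices $z_2,\dots,z_d$ equals $1$, or none equals $2B$.

Toss an independent fair coin for each loaded child. Let $G$ be the part of the unit cube covered by the sets $Q^+$ whose coins show $1$, and put $Y=I(X\in G)$. Then $\phi^*=I_G$ is a Bayes classifier, $L^*=0$, and $\mathcal B\subseteq\bigcup_Q\partial Q^+$. By (ii), each loaded child misses $\mathcal B$ and carries the label shown by its own coin.

**Condition A1.** For $m'\le m$, a cube of $\mathcal P_{m'}$ is a union of parents, so it has probability at most $C_1$ times its volume. For $m'\ge2m$, a boundary cube lies in a child that is not loaded, where the density is at most one.

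**Condition A2.** We must show that the boundary cubes of $\mathcal P_{m'}$ have total volume at most $C_2/m'$. For $m'=m$ this follows from (i) and (7). For $m'\le m/2$, the set $E$ lies in at most $\lceil\lceil C_2\rceil/2\rceil\le C_2$ layers of $\mathcal P_{m'}$.

Now let $m'=2m\ell$ with $\ell\ge1$, and put $\beta=(1-1/(2B))^{d-1}$. If $\ell\le d$, then (iii) bounds the volume by $2\beta\lambda(E)\le2d\beta\lambda(E)/\ell$.

Suppose $\ell>d$. In the coordinates $t$, the convex set $Q^+$ contains the open sup-norm ball of radius $1/2$ about the center of $Q$. Points within sup-norm distance $1/\ell$ of $\partial Q^+$ therefore lie between the dilates of $Q^+$ by the factors $1\pm2/\ell$ about that center. They occupy volume at most

$$\big[(1+2/\ell)^d-(1-2/\ell)^d\big]\lambda(Q^+)\le\frac{4e^4d}{\ell}\,\lambda(Q).$$

The loaded children have total volume at most $\beta\lambda(E)$.

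In both cases, the boundary cubes have total volume at most

$$\frac{4e^4d\beta\,\lambda(E)}{\ell}\le8e^4d\beta\,\frac{C_2}{m'}.$$

Since $B$ is fixed, $d\beta\to0$. Hence for all large $d$, every outcome of the coins gives a member of $\mathcal F$. For the finitely many remaining $d$, take $\varepsilon_d=1$.

**The risk.** The law of $X$ does not depend on the coins, and the coin of $Q$ affects labels only inside $Q^+$. If $Q$ is a loaded child of a rich parent, then

$$nP(Q^+)\le n\big(C_1m^{-d}2^{-(1-\delta/2)d}+e^2(2m)^{-d}\big)\le(C_1+e^2)\,2^{-\delta d/2}=o(1).$$

With probability $1-o(1)$, no training point falls in $Q^+$. On that event the label of $Q$ is a fair coin independent of the data. Averaged over the coins, the error of any rule is therefore at least $\frac12(1-o(1))C_1V$. By (8) this equals $(1-o(1))C_1C_2/(2m)$. $\square$
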